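# Exact optimality conditions for constrained optimization problems with non-Lipschitz regularization

Claude

*Autonomous unpublished manuscript*

We study the minimization of a smooth function plus a continuous, possibly non-Lipschitz, regularizer over a closed convex set. The first order condition of Bian and Chen for this problem needs a qualification and gives no information where that qualification fails. We prove a multiplier rule, in limiting form, that holds at every local minimizer over every closed convex set and implies their theorem. For $\ell_p$-type regularizers with $0<p<1$, the rule is equivalent to Fréchet stationarity, so no first order necessary condition is stronger. For these regularizers and subanalytic convex sets, we construct a canonical weighted tangent set. It removes the limit from the rule and, for twice differentiable data, yields no-gap second order conditions. For a linear matrix inequality of order $N$, the rule is a KKT system on a subspace, unless $p$ is a fraction in $(0,1/2]$ with denominator at most $2^{N-1}$. Finally, if the set is compact and subanalytic and the smooth term has a Lipschitz gradient, a reweighted convex method has only Fréchet stationary accumulation points for all but finitely many $p$. No constraint qualification is used.

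*Key words:* non-Lipschitz optimization; optimality condition; constraint qualification; weighted tangent set; linear matrix inequality

*MSC subject classification:* Primary: 90C46, 90C26; secondary: 49J52, 90C22

---

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\ f(x):=\Theta(x)+c\big(h_1(D_1^Tx),\dots,h_m(D_m^Tx)\big),\tag{1}$$

where $\Theta$ and $c$ are continuously differentiable, $D_i\in\mathbb R^{n\times r}$, each $h_i:\mathbb R^r\to\mathbb R$ is continuous, and $\mathcal X\subseteq\mathbb R^n$ is a closed convex set with more than one point. The leading example is the $\ell_p$-type model of sparse recovery,

$$\min_{x\in\mathcal X}\ f(x):=\Theta(x)+\sum_{i=1}^m\varphi(\|D_i^Tx\|^p),\qquad 0<p<1.\tag{2}$$

Here $\varphi$ is concave, nondecreasing and continuously differentiable on $\mathbb R_+$, with $\varphi(0)=0<\varphi'(0)$. The linear, logistic, fraction, hard thresholding, SCAD and MCP functions are admissible.

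Bian and Chen [1] obtained a necessary condition for (1) by freezing the singular terms. Let $\mathcal I_{x^*}$ be the set of $i$ such that $h_i$ is not Lipschitz near $D_i^Tx^*$, and put $\mathcal V_{x^*}=\{v:D_i^Tv=0,\ i\in\mathcal I_{x^*}\}$. Let $f_{x^*}$ be $f$ with these $h_i$ fixed at their values at $x^*$. Suppose that $\mathcal X=\mathcal X_1\cap\mathcal X_2$, where $\mathcal X_1$ is closed and convex, $\mathcal X_2$ is polyhedral and $\operatorname{int}\mathcal X_1\cap\mathcal X_2\ne\emptyset$. Their Theorem 1 states that if

$$\operatorname{int}\mathcal T_{\mathcal X_1}(x^*)\cap\mathcal T_{\mathcal X_2}(x^*)\cap\mathcal V_{x^*}\neq\emptyset\tag{3}$$

at a local minimizer $x^*$, then

$$f^\circ(x^*;v;\mathcal X):=\limsup_{\substack{y\to x^*,\ t\downarrow0\\ y,\ y+tv\in\mathcal X}}\frac{f(y+tv)-f(y)}t\ge0\qquad\forall v\in\mathcal T_{\mathcal X}(x^*)\cap\mathcal V_{x^*}.\tag{4}$$

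They show that (4) can fail without (3), and they count every point violating (3) as a generalized stationary point.

A second approach derives $0\in\bar\partial f(x^*)+\mathcal N_{\mathcal X}(x^*)$ from the basic qualification

$$-\partial^\infty f(x^*)\cap\mathcal N_{\mathcal X}(x^*)=\{0\},\tag{5}$$

where $\bar\partial$ and $\partial^\infty$ are the limiting and horizon subdifferentials (Rockafellar and Wets [16, Theorem 8.15], Chen et al. [5]). The horizon versions of quasi-normality and RCPLD in Guo and Ye [8] both imply (5). Wang et al. [20] give related conditions for $\ell_p$ problems. The approximate stationarity of Kruger and Mehlitz [10] needs no qualification. However, it places no bound on the multipliers, and it can hold at points from which $f$ decreases at a linear rate (see Example 1).

The benchmark for all these conditions is *Fréchet stationarity*:

$$\liminf_{x\to x^*,\ x\in\mathcal X\setminus\{x^*\}}\frac{f(x)-f(x^*)}{\|x-x^*\|}\ge0.\tag{6}$$

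By [16, Proposition 8.5], (6) holds exactly when $x^*$ becomes a local minimizer after we add to $\Theta$ a $C^1$ function with zero gradient at $x^*$. Hence no necessary condition that depends on $\Theta$ only through $\nabla\Theta(x^*)$ is stronger. The task is to express (6) by multipliers or tangent vectors when (3) and (5) fail. We obtain the following results.

- For problem (1) on any closed convex set, Theorem 1 gives a multiplier rule that ties the size of the multipliers to the error in complementarity. It implies the theorem of [1], and for (2) it is equivalent to (6).
- For problem (2) on a subanalytic convex set, Theorems 2 and 3 replace $\mathcal T_{\mathcal X}(x^*)\cap\mathcal V_{x^*}$ by a weighted tangent set and characterize (6) without limits. For twice differentiable data, Theorem 4 adds no-gap second order conditions. The boundary of $\mathcal X$ need not be smooth.
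- For a linear matrix inequality, and $p$ outside an explicit finite set, Theorem 5 turns the rule into a KKT system.
- For subanalytic $\mathcal X$ and Lipschitz $\nabla\Theta$, Theorem 6 shows that convex subproblems suffice to reach (6), except at certain rational exponents.

Several ingredients come from earlier work. Theorem 1 combines the upper convex approximations of Pshenichnyi [14] with the conjugacy argument behind the global optimality criterion of Hiriart-Urruty [9]. Limiting multiplier rules for convex programs appear in Thibault [19]. Schulz [17] used anisotropic dilations to normalize smooth convex functions of finite type, and Theorem 2 is a counterpart for nonsmooth convex sets. Like the facial reduction of Borwein and Wolkowicz [3], it restores an interior point. The exponent $1/2$ is a known threshold for lower order penalties (Yang and Meng [21]). The exponents in Theorem 5 are related to the error bounds of Sturm [18] and to the hierarchies that Pataki and Touzov [13] derive from $2\times2$ minors.

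Section 2 develops the optimality conditions. Section 3 treats the exceptional exponents, matrix inequalities and the reweighted method.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball of the space at hand, and $\partial$ is the Clarke subdifferential. The tangent and normal cones are $\mathcal T$ and $\mathcal N$, and sets converge in the Painlevé–Kuratowski sense. For a convex set $C\ni0$ and $\eta\ge0$, we write $\mathcal N^\eta_C=\{\zeta:\langle\zeta,u\rangle\le\eta\ \ \forall u\in C\}$.

## 2. Optimality conditions

Fix $x^*\in\mathcal X$ and put

$$K=\mathcal X-x^*,\qquad E=\operatorname{span}K,\qquad F(u)=f(x^*+u)-f(x^*).$$

### 2.1. Upper models

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$.

**Definition 1.** Let $\Xi\subset\mathbb R^n$ be nonempty, compact and convex. For $i$ in a finite set $I$, let $\omega_i$ be a modulus and $B_i$ a matrix. Put

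$$\ell(u)=\max_{\xi\in\Xi}\langle\xi,u\rangle,\qquad\Psi(u)=\sum_{i\in I}\omega_i(\|B_iu\|).$$

We call $\ell+\Psi$ an *upper model* at $x^*$ if

$$F(u)\le\ell(u)+\Psi(u)+o(\|u\|+\Psi(u))\qquad(u\to0,\ u\in K).\tag{7}$$

The model is *exact* if (7) holds with equality. It has *exponent* $p\in(0,1)$ if $\omega_i(s)=\kappa_is^p$ with $\kappa_i>0$ for all $i$.

We write $B$ for the matrix obtained by stacking the $B_i$. An empty family is represented by a single zero matrix.

**Lemma 1.**

*(1) Problem (1) has an upper model with $\Xi=\partial f_{x^*}(x^*)$ and $B_i=D_i^T$, $i\in\mathcal I_{x^*}$.*

*(2) Problem (2) has an exact model of exponent $p$, with the same $B_i$, $\Xi=\{\nabla f_{x^*}(x^*)\}$ and $\kappa_i=\varphi'(0)$.*

**Proof.** Let $\beta$ be a Lipschitz constant of $c$ near $(h_i(D_i^Tx^*))_i$. The function

$$s\mapsto\beta\max_{\|z\|\le\min\{s,1\}}|h_i(D_i^Tx^*+z)-h_i(D_i^Tx^*)|$$

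is bounded and tends to $0$ with $s$. Its least concave majorant is therefore a modulus $\omega_i$, after adding $\sqrt s$ if its slope at $0$ is finite. With $g(u)=f_{x^*}(x^*+u)-f(x^*)$ we obtain

$$F(u)\le g(u)+\Psi(u)\quad\text{for small }u.\tag{8}$$

The function $g$ is Lipschitz near $0$. Lebourg's mean value theorem and the upper semicontinuity of $\partial g$ (Clarke [6]) give $g(u)\le\ell(u)+o(\|u\|)$. This proves the first statement.

In problem (2), $\mathcal I_{x^*}=\{i:D_i^Tx^*=0\}$ and $f_{x^*}$ is $C^1$ near $x^*$. The second statement follows from $\varphi(s)=\varphi'(0)s+o(s)$. □

**Lemma 2.** *If (6) holds, then every upper model has the following property:*

$$\text{for each }\epsilon>0,\quad\ell(u)+\Psi(u)\ge-\epsilon\|u\|\quad\text{for all }u\in K\text{ near }0.\tag{9}$$

*Conversely, (9) for an exact model implies (6).*

**Proof.** Choose $\beta\ge1$ with $|\ell(u)|\le\beta\|u\|$. On the set where $\Psi(u)\le4\beta\|u\|$, the remainder in (7) is $o(\|u\|)$, which gives both implications there. Off this set, $\ell(u)+\Psi(u)\ge\frac12(\|u\|+\Psi(u))\ge0$. For an exact model this also gives $F(u)\ge0$ when $u$ is small. □

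### 2.2. Necessary optimality condition

For $\tau=(\tau_i)_{i\in I}>0$, define

$$\omega_i^*(\tau_i)=\sup_{s\ge0}\{\omega_i(s)-\tau_is\},\qquad\eta(\tau)=\sum_{i\in I}\omega_i^*(\tau_i).$$

By concavity, $0\le\omega_i^*(\tau_i)\le\omega_i(\delta)$ whenever $\tau_i\ge\omega_i(\delta)/\delta$. Hence $\eta(\tau)\to0$ as $\min_i\tau_i\to\infty$. For a model of exponent $p$,

$$\omega_i^*(\tau_i)=(1-p)\kappa_i(p\kappa_i/\tau_i)^{p/(1-p)}.$$

**Lemma 3.** *Let $C\ni0$ be convex, let $S$ be nonempty, compact and convex, and let $\eta\ge0$. Then $0\in S+\mathcal N_C^\eta$ if and only if $\max_{s\in S}\langle s,u\rangle\ge-\eta$ for all $u\in C$.*

**Proof.** We may assume that $C$ is closed. The minimax theorem (Rockafellar [15, Corollary 37.3.2]) gives

$$\inf_{u\in C}\max_{s\in S}\langle s,u\rangle=\sup_{s\in S}\inf_{u\in C}\langle s,u\rangle.$$

The supremum is attained by upper semicontinuity. It is at least $-\eta$ exactly when $-s\in\mathcal N_C^\eta$ for some $s\in S$. □

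**Theorem 1.** *Let $\mathcal X$ be any closed convex set. If $x^*$ satisfies (6), in particular if it is a local minimizer of (1), then every upper model satisfies*

$$e(\tau):=\operatorname{dist}\Big(0,\ \Xi+\sum_{i\in I}\tau_iB_i^T\mathbb B+\mathcal N_K^{\eta(\tau)}\Big)\longrightarrow0\quad\text{as }\min_i\tau_i\to\infty.\tag{10}$$

*Conversely, (10) for an exact model implies (6). In particular, (10) and (6) are equivalent for problem (2) with the model of Lemma 1(2).*

**Proof.** By Lemma 2, it suffices to show that (9) and (10) are equivalent. The set in (10) is closed, so Lemma 3 shows that $e(\tau)\le\epsilon$ if and only if

$$\psi(u):=\ell(u)+\sum_i\tau_i\|B_iu\|+\epsilon\|u\|\ge-\eta(\tau)\qquad\forall u\in K.\tag{11}$$

Assume (9). Given $\epsilon$, choose $\delta>0$ such that the inequality in (9) holds on $K\cap\delta\mathbb B$. Since $\Psi(u)\le\sum_i\tau_i\|B_iu\|+\eta(\tau)$, we have $\psi\ge-\eta(\tau)$ on this set. If $u\in K$ and $\|u\|>\delta$, then $\delta u/\|u\|\in K$, and homogeneity gives $\psi(u)\ge-\eta(\tau)\|u\|/\delta$. Thus $e(\tau)\le\epsilon+\eta(\tau)/\delta$, and (10) follows.

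Assume (10). Given $\epsilon$, choose $\bar\tau$ such that (11) holds whenever $\min_i\tau_i\ge\bar\tau$. Let $u\in K$ and $s_i=\|B_iu\|$. If $s_i>0$, take for $\tau_i$ a supergradient of $\omega_i$ at $s_i$, so that $\tau_is_i+\omega_i^*(\tau_i)=\omega_i(s_i)$. Because $\omega_i$ has infinite slope at $0$, we have $\tau_i\ge\bar\tau$ for all small $u$. If $s_i=0$, let $\tau_i\to\infty$. Then (11) becomes $\ell(u)+\Psi(u)+\epsilon\|u\|\ge0$. □

The next corollary shows that Theorem 1 contains [1, Theorem 1].

**Corollary 1.** *Suppose that (10) holds for every upper model. Then $f^\circ(x^*;v;\mathcal X)\ge0$ for every $v$ in the closed cone $T_0$ generated by $K\cap\mathcal V_{x^*}$. Under (3), $T_0=\mathcal T_{\mathcal X}(x^*)\cap\mathcal V_{x^*}$.*

**Proof.** Let $v\in T_0$ with $\|v\|=1$. Let $\beta>0$ be a Lipschitz constant near $0$ of the function $g$ in (8), and set

$$\alpha=\limsup_{t\downarrow0}\frac{g(tv)}t,\qquad\ell(u)=\min_{t\ge0}\{\alpha t+2\beta\|u-tv\|\}.$$

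Since $|\alpha|\le\beta$, the function $\ell$ is finite and sublinear, and the minimum is attained at some $t\le4\|u\|$. For this $t$,

$$g(u)\le g(tv)+\beta\|u-tv\|\le\ell(u)+o(\|u\|).$$

By (8), $\ell+\Psi$ is an upper model. Passing to the limit in (11) gives $\ell\ge0$ on $K\cap\mathcal V_{x^*}$, and hence on $T_0$. So $\alpha\ge\ell(v)\ge0$.

Take $z\in\operatorname{ri}(K\cap\mathcal V_{x^*})$ and $\delta>0$. Then $v+\delta z\in\operatorname{ri}T_0$, so both $t\delta z$ and $t\delta z+tv$ lie in $K\cap\mathcal V_{x^*}$ for small $t>0$. On this set $F=g$. Therefore $f^\circ(x^*;v;\mathcal X)\ge\alpha-2\beta\delta\|z\|$, and we let $\delta\downarrow0$.

Finally, let $w$ belong to the set in (3), and let $v\in\mathcal T_{\mathcal X}(x^*)\cap\mathcal V_{x^*}$. For $\delta>0$, the vector $v+\delta w$ also belongs to the set in (3), so it is a feasible direction for both $\mathcal X_1$ and $\mathcal X_2$. Thus $v\in T_0$. The reverse inclusion is clear. □

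### 2.3. Weighted tangent set

From now on, $\mathcal X$ is also *subanalytic*. This covers all semialgebraic convex sets and all convex sets described by finitely many analytic inequalities.

"Definable" refers to the structure generated by the globally subanalytic sets and the real power functions. The intersection of $K$ with any ball is globally subanalytic. We use two facts from Miller [12] and van den Dries and Miller [7].

- **(D1)** A definable function $\phi:(0,\delta)\to\mathbb R$ either vanishes near $0$, or $\phi(t)/t^a$ has a finite nonzero limit as $t\downarrow0$ for some real $a$.
- **(D2)** If $\phi(y,t)$ is globally subanalytic, then the exponents $a$ of the functions $\phi(y,\cdot)$ form a finite set of rational numbers.

A *grading* of a Euclidean space is an orthogonal decomposition into nonzero subspaces $E_a$, indexed by distinct real *weights* $a$. Let $P_a$ be the orthogonal projection onto $E_a$. If $a$ is not a weight, put $E_a=\{0\}$ and $P_a=0$. The associated dilations are $\Delta_t=\sum_at^aP_a$ for $t>0$.

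**Lemma 4.** *Let $|\cdot|_t$ be a definable family of norms on a Euclidean space, with $|\cdot|_{t/2}\le C_0|\cdot|_t$ for small $t>0$. Then there is a unique grading such that, for some $C>0$,*

$$C^{-1}\|u\|\le|\Delta_tu|_t\le C\|u\|\qquad\text{for all }u\text{ and all small }t.\tag{12}$$

**Proof.** By (D1), each $u\ne0$ has an exponent $a(u)$ such that $t^{a(u)}|u|_t$ has a finite positive limit. The sets

$$E_{\le a}=\{u:t^a|u|_t=O(1)\}$$

are nested subspaces, so $a(\cdot)$ takes finitely many values. For each value $a$, let $E_a$ be the orthogonal complement in $E_{\le a}$ of the preceding subspace. Then $a(u)=a$ on $E_a\setminus\{0\}$.

Put $\nu_t(u)=|\Delta_tu|_t$. These norms stay bounded on a basis drawn from the $E_a$, which gives the upper bound in (12). By (D1) they converge pointwise to a seminorm $\nu$. They are uniformly Lipschitz, so the convergence is uniform on the unit sphere. It remains to show that $\ker\nu=\{0\}$.

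We have

$$\nu_{t/2}(\Delta_2u)=|\Delta_tu|_{t/2}\le C_0\nu_t(u).$$

Hence $\ker\nu$ is invariant under the symmetric map $\Delta_2$, whose eigenspaces are the $E_a$. If $\ker\nu$ were nonzero, it would contain a nonzero vector $u$ of some $E_a$. But then $\nu(u)=\lim t^a|u|_t>0$, a contradiction.

Any grading that satisfies (12) has $\bigoplus_{b\le a}E_b=E_{\le a}$ for all $a$. This proves uniqueness. □

Take finitely many linear maps $L_j$ and numbers $q_j\ge1$, where $L_0$ is the identity and $q_0=1$. Put $\bar q=\max_jq_j$ and

$$\varrho(u)=\max_j\|L_ju\|^{1/q_j},\qquad K_t=\{u\in K:\varrho(u)\le t\}.\tag{13}$$

**Definition 2.** A grading of $E$ is *adapted* to $\varrho$ if:

(a) $L_jP_a=0$ whenever $a<q_j$;

(b) as $t\downarrow0$, the sets $\Delta_t^{-1}K$ converge to a set $W$ with nonempty interior in $E$;

(c) $\hat\varrho(w):=\max_j\|L_jP_{q_j}w\|^{1/q_j}$ is positive on $W\setminus\{0\}$.

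We then call $W$ the *weighted tangent set* for $\varrho$.

Condition (a) implies that all weights are at least $1$ and that

$$\varrho(\Delta_tw)/t\to\hat\varrho(w)\quad\text{uniformly on bounded subsets of }E.\tag{14}$$

Under (b), $W$ is closed and convex and contains $0$. Also $\Delta_sW=W$ for all $s>0$, because $\Delta_s\Delta_t^{-1}=\Delta_{t/s}^{-1}$. Every compact subset of $\operatorname{int}W$ lies in $\Delta_t^{-1}K$ for small $t$ [16, Proposition 4.15].

**Theorem 2.** *Let $\mathcal X$ be closed, convex and subanalytic. Exactly one grading of $E$ is adapted to $\varrho$, and its weights lie in $[1,\bar q]$. Moreover, if $u_k\in K$, $t_k\downarrow0$ and $\varrho(u_k)=O(t_k)$, then $\Delta_{t_k}^{-1}u_k$ is bounded and its cluster points lie in $W$.*

**Proof.** *Existence.* The compact convex set $K_t$ contains $0$ and spans $E$. Hence $K_t-K_t$ is the unit ball of a norm $|\cdot|_t$ on $E$, and this family is definable for $t\le1$. Convexity gives $\theta^{\bar q}K_t\subseteq K_{\theta t}$ for $0<\theta\le1$. Consequently

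$$|u|_{t/2}\le2^{\bar q}|u|_t,\qquad|u|_t\le t^{-\bar q}|u|_1,\qquad\|L_ju\|\le2t^{q_j}|u|_t.$$

The first inequality lets us take the grading of Lemma 4. The second shows that its weights are at most $\bar q$, and the third gives (a). By (12), for small $t$ the sets $\Delta_t^{-1}K_t$ lie in one fixed ball, while $\Delta_t^{-1}(K_t-K_t)$ contains another fixed ball.

Fix $w\in E$. The function $t\mapsto\operatorname{dist}(w,\Delta_t^{-1}K)$ is bounded by $\|w\|$. For small $t$ it depends only on $K\cap\mathbb B$, so it converges by (D1). Hence $\Delta_t^{-1}K$ converges to a closed convex set $W$ [16, Corollary 4.7 and Theorem 4.18]. The two fixed balls show that $W-W$ contains a ball of $E$. This proves (b).

Suppose that $w\in W$ and $\hat\varrho(w)=0$. For each $s>0$, we have $\Delta_sw\in W$ and $\hat\varrho(\Delta_sw)=0$. By (14), $\Delta_sw$ is a limit of points of $\Delta_t^{-1}K_t$, so it is bounded independently of $s$. Letting $s\to\infty$ gives $w=0$, which proves (c).

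If $\varrho(u_k)\le Ct_k$, then $\Delta_{t_k}^{-1}u_k=\Delta_C\Delta_{Ct_k}^{-1}u_k$ is bounded. Its cluster points lie in $W$ by (b).

*Uniqueness.* Take any adapted grading. Suppose that $t_k\downarrow0$, $w_k\in\Delta_{t_k}^{-1}K_{t_k}$ and $\|w_k\|\to\infty$. The unit vectors $d_k=w_k/\|w_k\|$ eventually lie in $\Delta_{t_k}^{-1}K$, and

$$\varrho(\Delta_{t_k}d_k)/t_k\le\|w_k\|^{-1/\bar q}\to0.$$

A cluster point of $d_k$ contradicts (c). So the sets $\Delta_t^{-1}K_t$ are uniformly bounded for small $t$.

They also contain a fixed ball, namely any closed ball in $\operatorname{int}W$ on which $\hat\varrho<1$. Such a ball exists because $W$ is convex and contains $0$. Thus (12) holds for the norms $|\cdot|_t$, and Lemma 4 gives uniqueness. □

By uniqueness, a proposed grading can be confirmed simply by checking (a)–(c).

### 2.4. First and second order conditions

Fix an upper model of exponent $p$ and put $q=1/p$. Unless we say otherwise, $W$, $E_a$ and $P_a$ refer to

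$$\varrho(u)=\max\{\|u\|,\|Bu\|^p\}.$$

They depend only on $\mathcal X$, $x^*$, $B$ and $p$. The weights lie in $[1,q]$, so (a) gives $B\Delta_t=t^qB$ on $E$ and $E_1\subseteq\ker B$. We regard $P_1$ as the orthogonal projection of $\mathbb R^n$ onto $E_1$.

**Theorem 3.** *Let $\mathcal X$ be closed, convex and subanalytic. For an upper model of exponent $p$, the rule (10) is equivalent to each of the conditions*

$$\ell(P_1w)+\sum_{i\in I}\kappa_i\|B_iw\|^p\ge0\qquad\forall w\in W,\tag{15}$$

$$0\in P_1\Xi+\sum_{i\in I}\tau_iB_i^T\mathbb B+\mathcal N_W^{\eta(\tau)}\qquad\forall\tau>0.\tag{16}$$

*Hence both hold at every local minimizer, and both characterize (6) when the model is exact. If $|I|=1$, it suffices to check (16) for a single $\tau>0$.*

**Proof.** We showed in Theorem 1 that (10) is equivalent to (9). If $w_t\to w$ in $E$ and $u_t=\Delta_tw_t$, then

$$u_t/t\to P_1w,\qquad Bu_t/t^q\to Bw,\qquad\Psi(u_t)/t\to\Psi(w).\tag{17}$$

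For $w\in W$ we can choose $w_t$ with $u_t\in K$. So (9) implies (15).

If (9) fails, there are $\epsilon>0$ and $u_k\to0$ in $K$ with $\ell(u_k)+\Psi(u_k)<-\epsilon\|u_k\|$. Then $\Psi(u_k)=O(\|u_k\|)$, so $t_k:=\varrho(u_k)\le C\|u_k\|$. By Theorem 2, $\Delta_{t_k}^{-1}u_k$ has a cluster point $w\in W$. By (17), $\ell(P_1w)+\Psi(w)\le-\epsilon/C$, so (15) fails.

Since $\Psi(w)=\inf_{\tau>0}\{\sum_i\tau_i\|B_iw\|+\eta(\tau)\}$, condition (15) says that for each $\tau>0$,

$$\ell(P_1w)+\sum_i\tau_i\|B_iw\|+\eta(\tau)\ge0\qquad\forall w\in W.$$

By Lemma 3, this is (16). Replacing $w$ by $\Delta_sw$ and dividing by $s$ gives the same inequality for $s^{q-1}\tau$, because $\eta(s^{q-1}\tau)=\eta(\tau)/s$. This proves the last assertion. □

**Example 1.** Consider $x^*=(1,1)$ for

$$f(x)=\sqrt{|x_1-2|}+\kappa|x_2-1|^p,\qquad\mathcal X=\{x:(x_1-1)^2+(x_2-2)^2\le1\},\qquad\kappa>0.$$

The case $\kappa=4$, $p=1/2$ is the counterexample in [1]. For all $\kappa$ and $p$, both (3) and (5) fail. The regular subdifferential of $f$ at $x^*$ is $\{-1/2\}\times\mathbb R$, and it meets $-\mathcal N_{\mathcal X}(y)$ at points $y$ arbitrarily close to $x^*$. So $x^*$ is always a generalized stationary point in the sense of [1], and it is always approximately stationary.

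We apply (15) with $\ell(u)=-u_1/2$ and $Bu=u_2$, checking (a)–(c) in each case.

| Exponent | Weights | $W$ | Does (6) hold? |
|---|---|---|---|
| $p>1/2$ | $(1,q)$ | $w_2\ge0$ | never |
| $p=1/2$ | $(1,2)$ | $w_1^2\le2w_2$ | exactly when $\kappa\ge1/\sqrt2$ |
| $p<1/2$ | $(q/2,q)$ | $w_1^2\le2w_2$ | always |

A different choice of $\varrho$ gives second order conditions. Suppose that $\Psi$ has exponent $p$ and

$$F(u)=\langle\xi,u\rangle+\tfrac12\langle Hu,u\rangle+\Psi(u)+o(\|u\|^2+\Psi(u)).\tag{18}$$

This holds for (2) if $\Theta$ is twice differentiable at $x^*$ and $\varphi$ is twice differentiable at the nonzero values $\|D_i^Tx^*\|^p$. Let $W'$, $P_a'$ and $\Delta'_t$ be given by Theorem 2 for

$$\varrho'(u)=\max\{\|u\|,\ |\langle\xi,u\rangle|^{1/2},\ \|Bu\|^{p/2}\},$$

and put

$$\Phi(w)=\langle\xi,P_2'w\rangle+\tfrac12\langle HP_1'w,P_1'w\rangle+\Psi(w).$$

**Theorem 4.** *Let $\mathcal X$ be closed, convex and subanalytic, and assume (18).*

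*(1) If $x^*$ is a local minimizer, then $\Phi\ge0$ on $W'$.*

*(2) $\Phi>0$ on $W'\setminus\{0\}$ if and only if there is $\gamma>0$ such that $F(u)\ge\gamma(\|u\|^2+\Psi(u))$ for all $u\in K$ near $0$.*

**Proof.** The weights lie in $[1,2q]$. By (a) and (18), $F(\Delta_t'w_t)/t^2\to\Phi(w)$ whenever $w_t\to w$ and $\Delta'_tw_t\in K$. This proves the first statement.

Suppose that the growth condition holds. By (18), $|\langle\xi,u\rangle|\le F(u)+C(\|u\|^2+\Psi(u))$ near $0$ in $K$. So $F\ge\gamma'\varrho'^2$ there for some $\gamma'>0$. By (14) and (c), $\Phi(w)\ge\gamma'\hat\varrho'(w)^2>0$ on $W'\setminus\{0\}$.

Suppose that it fails. Since $\|u\|^2+\Psi(u)=O(\varrho'(u)^2)$, there are nonzero $u_k\to0$ in $K$ with $\limsup F(u_k)/t_k^2\le0$, where $t_k=\varrho'(u_k)$. By Theorem 2, $(\Delta'_{t_k})^{-1}u_k$ has a cluster point $w\in W'$. It satisfies $\hat\varrho'(w)=1$ and $\Phi(w)\le0$. □

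Unlike the no-gap theory of Bonnans et al. [2] for smooth objectives, Theorem 4 does not require second order regularity of $\mathcal X$.

## 3. Numerical properties

For most exponents, (15) reduces to a convex condition that does not involve the coefficients $\kappa_i$. We first describe the exceptions and then give a method that attains the condition.

### 3.1. Critical exponents

Since $P_1\Delta_s=sP_1$, the sets

$$\mathcal C_p=P_1W,\qquad\mathcal C_p^0=P_1(W\cap\ker B)$$

are convex cones. By (17), each $v\in\mathcal C_p$ admits points $u_t\in K$ with $u_t/t\to v$ and $\|Bu_t\|=O(t^q)$. Conversely, by Theorem 2, the existence of such points along one sequence $t\downarrow0$ implies $v\in\mathcal C_p$. If in addition $\|Bu_t\|=o(t^q)$ along that sequence, then $v\in\mathcal C^0_p$. In particular,

$$\mathcal T_{K\cap\ker B}(0)\subseteq\mathcal C_p^0\subseteq\mathcal C_p\subseteq\mathcal T_{\mathcal X}(x^*)\cap\ker B.$$

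**Definition 3.** The exponent $p$ is *critical* at $x^*$ if $\mathcal C_p^0\ne\mathcal C_p$.

**Proposition 1.** *Let $\mathcal X$ be closed, convex and subanalytic.*

*(1) If $p$ is not critical, then (15) holds if and only if some $\xi\in\Xi$ satisfies $\langle\xi,v\rangle\ge0$ for all $v\in\mathcal C_p$.*

*(2) For fixed $B$, and $x^*$ ranging over a bounded subset of $\mathcal X$, the critical exponents form a finite set of rational numbers.*

**Proof.** Condition (15) implies $\ell\ge0$ on $\mathcal C_p^0$, and it follows from $\ell\ge0$ on $\mathcal C_p$. Lemma 3 with $\eta=0$ now gives the first statement.

For $x^*\in\mathcal X$ in a fixed ball, $\|v\|\le1$ and $\epsilon,t\in(0,1)$, define

$$\phi(x^*,v,\epsilon,t)=\min\{\|Bu\|:x^*+u\in\mathcal X,\ \|u-tv\|\le\epsilon t\},$$

with value $1$ if there is no such $u$. This function is globally subanalytic. Suppose that $q$ is not among the finitely many rational exponents given by (D2).

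Let $v\in\mathcal C_p$ with $\|v\|\le1$. For each $\epsilon$ we have $\phi=O(t^q)$, and therefore $\phi=o(t^q)$. Taking $\epsilon=1/k$ and $t_k$ small enough, we obtain $u_k\in K$ with $u_k/t_k\to v$ and $\|Bu_k\|=o(t_k^q)$. Thus $v\in\mathcal C_p^0$, and $p$ is not critical. □

### 3.2. Linear matrix inequalities

Let $\mathcal X=\{x:G(x)\succeq0\}$, where $G$ is an affine map into the symmetric $N\times N$ matrices. Write $G(x^*+u)=G_0+\mathcal Au$. We do not assume strict feasibility.

If $u,u'\in E$, $\theta>0$ and $u\pm\theta(u'-u)\in K$, then

$$\pm G(x^*+u')\preceq(1+1/\theta)\,G(x^*+u).\tag{19}$$

So the matrices $G(x^*+u)$ with $u\in\operatorname{ri}K$ share one range $U$, and $G(x^*+u')$ vanishes on $U^\perp$ for all $u'\in E$. We treat these matrices as operators on $U$.

**Lemma 5.** *There is an orthogonal decomposition $U=\bigoplus_{b\in\Lambda}U_b$ into nonzero subspaces, with projections $Q_b$ and $\Lambda\subseteq\{0\}\cup[1,q]$, such that*

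$$W=\{w\in E:\hat G(w)\succeq0\},\qquad\hat G(w)=G_0+\sum_{b,b'\in\Lambda}Q_b\,\mathcal A(P_{(b+b')/2}w)\,Q_{b'}.\tag{20}$$

*Moreover, $Q_bG_0=0$ for $b>0$. There is $\hat w\in W$ such that $\hat G(\hat w)\succ0$ on $U$ and $P_b\hat w\neq0$ for all $b\in\Lambda\setminus\{0\}$.*

**Proof.** Fix $\hat w\in\operatorname{int}W$ and put $Y_t(w)=G_0+\mathcal A\Delta_tw$. A fixed ball around $\hat w$ lies in $\Delta_t^{-1}K$ for small $t$. Hence $Y_t(\hat w)\succ0$ on $U$. By (19), for each $w\in E$ we have

$$\pm Y_t(w)\preceq C_wY_t(\hat w),$$

with $C_w$ independent of $t$. The choice $w=\Delta_{1/2}\hat w$ gives $Y_{t/2}(\hat w)\preceq CY_t(\hat w)$.

Lemma 4 therefore applies to the norms $\langle Y_t(\hat w)z,z\rangle^{1/2}$ on $U$. Write the resulting weights as $-b/2$ with $b\in\Lambda$, and put $S_t=\sum_bt^{-b/2}Q_b$. The eigenvalues of $S_tY_t(\hat w)S_t$ stay between two positive constants. Since $Y_t(\hat w)$ is bounded, every $b$ is nonnegative.

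It follows that, for every $w\in E$,

$$S_tY_t(w)S_t=\sum_{b,b'}t^{-(b+b')/2}Q_b\Big(G_0+\sum_at^a\mathcal AP_aw\Big)Q_{b'}$$

is bounded as $t\downarrow0$. A bounded finite sum of powers of $t$ converges to its constant term. The case $w=0$ shows that $Q_bG_0=0$ for $b>0$. So the constant term is $\hat G(w)$, and $\hat G(\hat w)\succ0$.

These affine maps converge locally uniformly, so $\hat G\succeq0$ on $W$. Conversely, if $\hat G(w)\succ0$, then $\Delta_tw\in K$ for small $t$, and so $w\in W$. Such points are dense in $\{\hat G\succeq0\}$, which proves (20).

For $b\in\Lambda\setminus\{0\}$ we have $Q_b\mathcal A(P_b\hat w)Q_b=Q_b\hat G(\hat w)Q_b\ne0$. Hence $P_b\hat w\ne0$ and $b\in[1,q]$. □

Thus, for every $p$, the set $W$ in Theorem 3 is described by a strictly feasible matrix inequality of order at most $N$. Define

$$\mathcal P_N=\{a/b:\ a,b\in\mathbb N,\ 0<2a\le b\le2^{N-1}\}.$$

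**Theorem 5.** *Let $\mathcal X=\{x:G(x)\succeq0\}$ with $G$ affine of order $N$, and take an upper model of exponent $p\notin\mathcal P_N$. Then $p$ is not critical and $\mathcal C_p=\mathcal T_{\mathcal X}(x^*)\cap E_1$. The rule (10) holds if and only if there are $\xi\in\Xi$ and a symmetric matrix $Z$ with*

$$\xi-\mathcal A^*Z\in E_1^\perp,\qquad Z\succeq0,\qquad\langle Z,G(x^*)\rangle=0.\tag{21}$$

*In particular, (21) characterizes (6) for problem (2) with the model of Lemma 1(2). If $p>1/2$, then $\mathcal C_p=\mathcal T_{\mathcal X}(x^*)\cap\ker B$.*

**Proof.** Call a number *split* if it is the midpoint of two distinct elements of $\Lambda$. Put $Q_a=0$ for $a\notin\Lambda$. If $a\ge1$ is not split and $w\in W$, then (20) gives

$$\hat G(P_aw)=G_0+Q_a\hat G(w)Q_a\succeq0.$$

So $P_aW\subseteq W$ for every such $a$. It follows that each $a\in\Lambda\cap(1,q)$ is split, since otherwise the nonzero vector $P_a\hat w$ would violate (c).

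We claim that $1$ is not split. Suppose that it is. As $\Lambda\cap(0,1)=\emptyset$, we get $0,2\in\Lambda$ and $q\ge2$. The largest element of $\Lambda$ is not split, so it equals $q$. The set

$$\Gamma=(\Lambda\cup\{1\})\setminus\{0,q\}$$

therefore has at most $N-1$ elements, all of them split. For each $a\in\Gamma$, choose $a^-<a<a^+$ in $\Lambda$ with $2a=a^-+a^+$. These equations take the form

$$(2\,\mathrm{Id}-M)\mathbf a=q\,\mathbf d,\qquad\mathbf a=(a)_{a\in\Gamma},$$

where $M$ and $\mathbf d$ have entries in $\{0,1\}$.

The matrix $M/2$ is the restriction to $\Gamma$ of the random walk that moves from $a$ to $a^\pm$ with equal probabilities. Repeated upward steps lead from any state to $q$, so $M/2$ has spectral radius less than $1$. Hence the integer

$$\det(2\,\mathrm{Id}-M)=2^{|\Gamma|}\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}\big((M/2)^j\big)}j\Big)$$

lies in $[1,2^{N-1}]$. Cramer's rule for the coordinate $a=1$ shows that $1/q$ is an integer divided by this determinant. Thus $p\in\mathcal P_N$, a contradiction.

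Since $1$ is not split, $P_1W\subseteq W\cap\ker B$. So $p$ is not critical, and

$$\mathcal C_p=W\cap E_1=\{v\in E_1:Q_1(\mathcal Av)Q_1\succeq0\}.$$

The last inequality holds on $K$, because $Q_1G_0=0$, and hence it holds on $\mathcal T_{\mathcal X}(x^*)$. Therefore $\mathcal C_p=\mathcal T_{\mathcal X}(x^*)\cap E_1$.

The same inequality is strict on the range of $Q_1$ at $v=P_1\hat w$. By the conic Farkas lemma under Slater's condition, any $\xi$ that is nonnegative on $\mathcal C_p$ satisfies $P_1\xi=P_1\mathcal A^*Z$ for some $Z=Q_1ZQ_1\succeq0$. This gives (21). Conversely, (21) gives $\langle\xi,v\rangle=\langle Z,\mathcal Av\rangle\ge0$ on $\mathcal T_{\mathcal X}(x^*)\cap E_1$. Proposition 1 and Theorem 3 now yield the equivalence.

Finally, let $q<2$ and $v\in\mathcal T_{\mathcal X}(x^*)\cap\ker B$. The quadratic form of $\mathcal Av$ is nonnegative on $\ker G_0$. For $z\in U$, let $z_0$ be its component in the range of $G_0$. Then, for some $\gamma>0$,

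$$\langle(\tfrac12G_0+t\mathcal Av)z,z\rangle\ge\gamma\|z_0\|^2-Ct\|z_0\|\|z\|\ge-C't^2\|z\|^2.$$

Take $\hat u\in\operatorname{ri}K$ and $u_t=tv+t^q\hat u$. Since $t^2=o(t^q)$,

$$G(x^*+u_t)=(1-t^q)G_0+t\mathcal Av+t^qG(x^*+\hat u)\succeq0$$

for small $t$. As $u_t/t\to v$ and $\|Bu_t\|=O(t^q)$, we conclude that $v\in\mathcal C_p$. □

**Example 2.** Every fraction $p=a/b\le1/2$ is critical for some matrix inequality. Take variables $x_a,\dots,x_b$, let $x^*=0$ and $Bx=x_b$, and impose

$$\begin{pmatrix}1&x_a\\x_a&x_{2a}\end{pmatrix}\succeq0,\qquad\begin{pmatrix}x_{j-1}&x_j\\x_j&x_{j+1}\end{pmatrix}\succeq0\quad(a<j<b).$$

This set is invariant under the dilations that give $x_j$ the weight $j/a$. It has the interior point $x_j=e^{j^2}$, and it meets $\ker B$ only at $0$. So this grading is adapted, $W=\mathcal X$, and $\mathcal C_p^0=\{0\}\ne\mathcal C_p$.

The bound $2^{N-1}$ is also attained for $N\ge2$. Take the symmetric matrix whose nonzero entries are $G_{00}=1$, $G_{0j}=G_{j0}=x_j$ and $G_{jj}=x_{j+1}$ for $1\le j<N$. With $Bx=x_N$ and weights $2^{j-1}$, the same argument shows that $p=2^{1-N}$ is critical at $0$. Both systems are variants of examples in [13], the second going back to Khachiyan.

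**Example 3.** The subspace $E_1$ in (21) cannot be replaced by $\ker B$, even when $p>1/2$ and the constraint is strictly feasible. Let

$$f(x)=x_3+|x_4|^{2/3},\qquad G(x)=(x_{i+j})_{i,j=0}^2,\qquad x_0=1.$$

The $2\times2$ minors give $|x_3|\le x_4^{3/4}$, so $0$ is a local minimizer. Condition (21) with $\ker B$ in place of $E_1$ would give $x_3+\lambda x_4\ge0$ on $\mathcal X$ for some $\lambda$. This fails at the feasible points $(s,s^2,s^3,s^4)$ for small $s<0$.

### 3.3. A reweighted method

Consider problem (2), and suppose that $\nabla\Theta$ is Lipschitz on $\mathcal X$ with constant $\beta>0$. Put $\omega(s)=\varphi(s^p)$. For $\mu>0$, let $s_i=\max\{\|D_i^Tx\|,\mu\}$ and

$$M_\mu(x,y)=\Theta(x)+\langle\nabla\Theta(x),y-x\rangle+\beta\|y-x\|^2+\sum_{i=1}^m\big[\omega(s_i)+\omega'(s_i)(\|D_i^Ty\|-s_i)\big].$$

This function is strongly convex in $y$. Majorants of this kind underlie reweighted $\ell_1$ methods (Candès et al. [4], Lu [11]). We use a schedule that returns to every scale $\mu=2^{-j}$ at regular intervals.

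Start from $x^1\in\mathcal X$. At iteration $k$:

1. Let $1/\mu_k$ be the largest power of $2$ that divides $k$.
2. Compute $y^k=\arg\min_{y\in\mathcal X}M_{\mu_k}(x^k,y)$.
3. Set $x^{k+1}=y^k$ if $M_{\mu_k}(x^k,y^k)<f(x^k)$, and $x^{k+1}=x^k$ otherwise.

The method does not need to know any grading.

**Theorem 6.** *In problem (2), let $\mathcal X$ be closed, convex and subanalytic, and let $\nabla\Theta$ be Lipschitz on $\mathcal X$. Every accumulation point of $\{x^k\}$ at which $p$ is not critical satisfies (6). In particular, all accumulation points satisfy (6) in each of the following cases:*

*(1) $p$ is irrational;*

*(2) $\mathcal X$ is compact and $p$ lies outside a finite set that depends only on $\mathcal X$ and the $D_i$;*

*(3) $\mathcal X$ is given by a linear matrix inequality of order $N$ and $p\notin\mathcal P_N$.*

**Proof.** The concavity of $\omega$ gives $M_\mu(x,y)\ge f(y)+\frac\beta2\|y-x\|^2$ for $x,y\in\mathcal X$. Hence, for all $y\in\mathcal X$,

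$$f(x^{k+1})+\tfrac\beta2\|x^{k+1}-x^k\|^2\le\min\{f(x^k),\ M_{\mu_k}(x^k,y)\}.$$

Let $x^*$ be an accumulation point. Then $f(x^k)\downarrow f(x^*)$ and $\|x^{k+1}-x^k\|\to0$. For fixed $j$, the indices with $\mu_k=2^{-j}$ form an arithmetic progression, so $x^*$ is also an accumulation point along those indices. By continuity,

$$M_\mu(x^*,y)\ge f(x^*)\qquad\forall y\in\mathcal X,\quad\mu=2^{-j},\quad j\ge0.\tag{22}$$

Use the exact model of Lemma 1(2), and put $\xi=\nabla f_{x^*}(x^*)$. When $\mu$ is smaller than every nonzero $\|D_i^Tx^*\|$, (22) gives

$$\langle\xi,u\rangle+o(\|u\|)+\sum_{i\in\mathcal I_{x^*}}\big[\omega(\mu)+\omega'(\mu)\|D_i^Tu\|\big]\ge0\qquad(u\in K),$$

where the remainder does not depend on $\mu$.

Let $v\in\mathcal C_p^0$ and $t=\mu^p$. By (17), there are $u_t\in K$ with $u_t/t\to v$ and $\|Bu_t\|=o(\mu)$. Concavity gives $\mu\omega'(\mu)\le\omega(\mu)\le\varphi'(0)t$. Dividing by $t$ and letting $j\to\infty$, we obtain

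$$\langle\xi,v\rangle\ge-m\varphi'(0).$$

Since $\mathcal C_p^0$ is a cone, $\xi$ is nonnegative on it. If $p$ is not critical, then $\mathcal C_p^0=\mathcal C_p$, and (6) follows from Proposition 1 and Theorem 3. Only finitely many matrices $B$ can occur, so the three cases follow from Proposition 1(2) and Theorem 5. □

## 4. Conclusions

Theorem 1 replaces the necessary condition of Bian and Chen by a rule that needs no qualification on any closed convex set and is equivalent to Fréchet stationarity for problem (2). On subanalytic convex sets, the weighted tangent set gives a form of the rule without limits and, for twice differentiable data, no-gap second order conditions. Away from the critical exponents, the first order condition is convex, and for Lipschitz $\nabla\Theta$ it holds at the accumulation points of a reweighted method. For linear matrix inequalities with $p\notin\mathcal P_N$, it is the KKT system (21).

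We have not given an efficient way to compute the adapted grading. At a critical exponent, the proof of Theorem 6 gives only the inequality on $\mathcal C_p^0$, which can be weaker than (6).
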